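# MINIMAX SWAP ACCEPTANCE RATES FOR METROPOLIS-COUPLED MARKOV CHAIN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé, Roberts and Rosenthal showed that a swap acceptance rate of 0.234 maximises the expected squared jumping distance (ESJD) of Metropolis-coupled Markov chain Monte Carlo for i.i.d. product targets, as the dimension tends to infinity. We study power tempering of an arbitrary target in any dimension, using the stationary ESJD of the whole temperature ladder. We prove that the ladder tuned to 0.234 has at least 61.4% of the efficiency of the best ladder, up to a factor $(n/(n+1))^2$, where $n$ is its number of full steps. We find the sharp constant, and show that for long ladders the constant acceptance rate with the best worst-case efficiency is exactly $\sqrt5-2\doteq0.236$. For the corresponding non-reversible criterion it is $(\sqrt{129}-9)/6\doteq0.393$. If the thermodynamic length diverges and the energy variance varies slowly along most of it, then the classical rates 0.234 and 0.387 are asymptotically optimal among all ladders. This condition allows dependence and phase transitions.

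*Key words and phrases.* Metropolis-coupled MCMC, parallel tempering, optimal scaling, total positivity.

## 1. Introduction

Metropolis-coupled Markov chain Monte Carlo (MCMCMC), or parallel tempering [5], runs chains at several temperatures and lets neighbouring chains exchange their states. A common way to place the temperatures is to make about 23% of the proposed exchanges succeed. The mathematical basis for this rule is Theorem 1 of Atchadé, Roberts and Rosenthal [1], a limit theorem for targets with i.i.d. coordinates. In this paper we determine what the rule guarantees when nothing is assumed about the structure or dimension of the target.

Let $(\mathcal X,\mu)$ be a measure space, let $V:\mathcal X\to\mathbb R$ be measurable, and let $0\le\bar\beta<1$. The tempered distributions are
$$\pi_\beta(dx)=Z(\beta)^{-1}e^{-\beta V(x)}\mu(dx),\qquad \bar\beta\le\beta\le1, \tag{1}$$
where $0<Z(\beta)<\infty$. We call any such family a *target*. Powers of a density $f$ correspond to $V=-\log f$, and tempering a likelihood against a prior $\mu$ is also covered.

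A *ladder* is a sequence $1=\beta_0>\beta_1>\dots>\beta_m=\bar\beta$, and the algorithm runs one chain for each $\pi_{\beta_j}$. In stationarity, a swap between inverse temperatures $\beta\ge\gamma$ is accepted with probability
$$A(\beta,\gamma)=\mathbb E\big[1\wedge e^{(\beta-\gamma)(V(X)-V(Y))}\big],\qquad X\sim\pi_\beta,\ Y\sim\pi_\gamma\ \text{independent}. \tag{2}$$
Section 2.2 of [1] builds a ladder by choosing each successive temperature so that (2) equals a prescribed value $a$. How much better can some other ladder be, and which $a$ makes the possible loss smallest?

Our main result (Theorem 1) answers these questions for the expected squared jumping distance (ESJD) of the whole ladder, defined in Section 2. For long ladders, the worst-case relative efficiency of the 0.234 rule is $0.6147$. The best constant rate is $\sqrt5-2\doteq0.236$, with worst-case efficiency $0.6161$. The lower bounds hold for finite ladders too, with an explicit correction for the last step. No Gaussian approximation is involved, so the closeness of 0.236 to 0.234 is an independent reason to use the rule. For non-reversible swaps, where the product-form optimum is 0.387 [15, 17], the minimax rate turns out to be 0.393.

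We also show (Theorem 2) that 0.234 and 0.387 remain asymptotically optimal, against all competing ladders, when the product assumption is replaced by slow variation of the energy variance at most temperatures. As in [1], our criteria concern the swap moves in stationarity. They do not measure mixing within a temperature.

### 1.1. Toy Example.

The theorem of [1] maximises $\epsilon^2$ times the acceptance rate for one pair of inverse temperatures at distance $\epsilon$. That formulation cannot extend to all targets, even up to a constant.

Take two states, with energies $0$ and $M$, and let $\bar\beta=1/2$. If $\theta(\beta)$ is the mass of the upper state, then $A(\beta,\gamma)=1-\theta(\gamma)+\theta(\beta)$. Choose $\mu$ so that $\theta(1)=0.1$. The spacing with $A(1,1-\epsilon)=0.234$ has order $1/M$, so its ESJD has order $M^{-2}$. The spacing $\epsilon=1/2$ has ESJD at least $0.025$.

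Yet the 0.234 rule does well here, since its second step reaches $\bar\beta$ with acceptance rate at least $0.866$. The apparent failure comes from measuring one step in the coordinate $\beta$. We therefore assess whole ladders, in a way that does not depend on the coordinate.

## 2. Temperature Spacings for Arbitrary Targets

For a ladder $\mathcal B$ with $m$ steps, write $A_j=A(\beta_{j-1},\beta_j)$ and
$$T_\kappa(\mathcal B)=m\sum_{j=1}^m\Big(\frac1{A_j}-\kappa\Big),\qquad\kappa\in\{0,1\}. \tag{3}$$
The quantity $ESJD(h)$ of [1] measures jumps in a coordinate $h(\beta)$. Average it over adjacent pairs, and normalise the temperature range to have length one. The Cauchy–Schwarz inequality gives
$$\min_{h:\ h(1)-h(\bar\beta)=1}\ \frac1m\sum_{j=1}^mA_j\big(h(\beta_{j-1})-h(\beta_j)\big)^2=\frac1{T_0(\mathcal B)}.$$
So $1/T_0$ is the ESJD which the ladder guarantees in every coordinate. We call it the *ESJD of the ladder*.

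Both costs also have a dynamical meaning. Suppose the energies are refreshed independently between sweeps of swaps. A replica then makes a round trip of the ladder in expected time
$$2(m+1)\Big[\kappa+\sum_{j=1}^m(1/A_j-\kappa)\Big]; \tag{4}$$
see [12] and [19, Theorem 1]. Here $\kappa=0$ if even and odd sweeps are chosen at random, and $\kappa=1$ for the non-reversible scheme of [13], in which they alternate. The time (4) is always at least $2T_\kappa$. It is asymptotic to $2T_\kappa$ when $m$ and $\sum_j(1/A_j-1)$ diverge, as they do for all the ladders constructed in our proofs. Our limiting relative efficiencies therefore apply equally to (4).

Fix $a\in(0,1)$. The *$a$-ladder* $\mathcal B_a$ starts from $b_0=1$. As long as $A(b_{i-1},\bar\beta)\le a$, let $b_i$ be the largest point below $b_{i-1}$ with $A(b_{i-1},b_i)=a$. By dominated convergence $A$ is continuous, hence uniformly continuous, and it equals 1 on the diagonal. So the procedure is well defined and stops after some finite number $n$ of *full steps*. If $b_n>\bar\beta$, we append $\bar\beta$. Thus
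$$n^2(1/a-\kappa)\le T_\kappa(\mathcal B_a)\le(n+1)^2(1/a-\kappa). \tag{5}$$

Let $T^*_\kappa$ be the infimum of $T_\kappa$ over all ladders, of any length. For $n\ge1$, define the relative efficiency of the $a$-ladder, and its worst case for long ladders, by
$$R_\kappa(a)=\frac{T^*_\kappa}{T_\kappa(\mathcal B_a)},\qquad \rho_\kappa(a)=\lim_{N\to\infty}\ \inf\{R_\kappa(a):\text{targets with }n\ge N\}.$$

### 2.1. Main Result.

Put
$$\varphi=\frac{1+\sqrt5}2,\qquad a_0=\varphi^{-3}=\sqrt5-2,\qquad a_1=\frac{\sqrt{129}-9}6 .$$

**Theorem 1.** *Consider the following three cases:*

- (I) $\kappa=0$, $a=a_0$, *and* $r=\varphi^5/18$;
- (II) $\kappa=0$, $e^{-2}\le a\le0.234$, *and* $r=4a/(1+a)^2$;
- (III) $\kappa=1$, $0.38\le a\le a_1$, *and* $r=a(3+a)/(1+a)^2$.

*(a) In each case, every target (1) whose $a$-ladder has $n\ge1$ full steps satisfies*
$$R_\kappa(a)\ge\Big(\frac n{n+1}\Big)^2r .$$

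*(b) In each case the constant is sharp: $\rho_\kappa(a)=r$.*

*(c) For $\kappa=0,1$, the function $\rho_\kappa$ has its unique maximum over $(0,1)$ at $a_\kappa$.*

Numerically,
$$\rho_0(0.234)\doteq0.6147,\quad\rho_0(a_0)\doteq0.6161,\quad\rho_1(0.387)\doteq0.6814,\quad\rho_1(a_1)\doteq0.6872 .$$

The proof occupies the next three subsections. We first derive two inequalities satisfied by the acceptance rates of every target. They reduce (a) to an elementary minimisation. We then construct targets for which that reduction loses nothing.

### 2.2. Two Inequalities for Swap Acceptance Rates.

**Lemma 1.** *For every target and all $\gamma_1\ge\gamma_2\ge\gamma_3\ge\gamma_4$ in $[\bar\beta,1]$,*
$$A(\gamma_1,\gamma_4)\,A(\gamma_2,\gamma_3)\le A(\gamma_1,\gamma_3)\,A(\gamma_2,\gamma_4), \tag{6}$$
$$A(\gamma_1,\gamma_2)+A(\gamma_2,\gamma_3)\le1+A(\gamma_1,\gamma_3). \tag{7}$$

Taking $\gamma_2=\gamma_3$ in (6) shows that acceptance rates are *submultiplicative* over adjacent intervals. In particular, enlarging an interval cannot raise its acceptance rate. Inequality (7) says that rejection rates are *subadditive*.

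*Proof.* Let $\nu$ be the law of $V$ under $\pi_1$. Under $\pi_\beta$, the energy has $\nu$-density $g_\beta(v)\propto e^{(1-\beta)v}$. The exponential kernel is totally positive [6], which gives
$$\det[g_{\gamma_i}(v_j)]_{i,j\le l}\ge0\quad\text{whenever }\gamma_1\ge\dots\ge\gamma_l\text{ and }v_1<\dots<v_l. \tag{8}$$
For $\beta,\gamma$ in either order, define
$$\tilde A(\beta,\gamma)=\iint D(v,w)\,g_\beta(v)g_\gamma(w)\,\nu(dv)\nu(dw),\qquad D(v,w)=1+\operatorname{sgn}(v-w). \tag{9}$$
If $\beta\ge\gamma$, then (2) is the integral of $g_\beta(v)g_\gamma(w)\wedge g_\beta(w)g_\gamma(v)$. This function is symmetric in $(v,w)$, and equals $g_\beta(v)g_\gamma(w)$ when $v\ge w$. Hence $A(\beta,\gamma)=\tilde A(\beta,\gamma)$, a representation familiar from [8, 14].

For $v<v'$ and $w<w'$ we have
$$D(v,w)D(v',w')-D(v,w')D(v',w)\ge0. \tag{10}$$
Indeed, the second product vanishes unless $v\ge w'$, and then the first product equals 4. Apply the Cauchy–Binet formula twice to write
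$$\tilde A(\gamma_1,\gamma_3)\tilde A(\gamma_2,\gamma_4)-\tilde A(\gamma_1,\gamma_4)\tilde A(\gamma_2,\gamma_3)$$
as an integral over $v<v'$ and $w<w'$. The integrand is the product of the left side of (10) and two $2\times2$ determinants of the form (8). This proves (6).

Next let $V_1,V_2,V_3$ be independent energies at $\gamma_1,\gamma_2,\gamma_3$. By (9), the right side of (7) minus the left side is
$$\mathbb E\big[\operatorname{sgn}(V_2-V_1)+\operatorname{sgn}(V_3-V_2)+\operatorname{sgn}(V_1-V_3)\big].$$
The bracket is zero if two energies coincide. Otherwise it is the sign of the permutation which sorts them. Its expectation is therefore the integral of the $3\times3$ determinant (8) over $v_1<v_2<v_3$, which is non-negative. ∎

One consequence is that every ladder $\mathcal B$ with $m$ steps satisfies
$$T_\kappa(\mathcal B)\ge mn(1-a). \tag{11}$$
To see this, let $A'_i$ be the acceptance rates of the common refinement of $\mathcal B$ and $\mathcal B_a$. Submultiplicativity and subadditivity give
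$$\sum_j\Big(\frac1{A_j}-1\Big)\ge\sum_j\log\frac1{A_j}\ge\sum_i\log\frac1{A'_i}\ge\sum_i(1-A'_i)\ge n(1-a).$$

### 2.3. Comparison with an Arbitrary Ladder.

Let $\mathcal B$ be any ladder. Replace its first point at or below $b_n$ by $b_n$, and discard all later points. This cannot increase $T_\kappa$, so we may assume that $\beta_m=b_n$. The proof of (11) still applies. Put
$$k=\frac nm,\qquad L=\log\frac1a,\qquad W=\frac{(1+a)^2}m\sum_{j=1}^m\frac1{A_j}.$$

**Lemma 2.** *There are integers $t_1,\dots,t_m\ge0$ with sum $n$, and numbers $x_0,\dots,x_m\in(0,1)$ with $x_0=x_m$, such that*
$$W\ge\frac1m\sum_{j=1}^m\frac{a^{1-t_j}}{(1-x_{j-1})x_j}. \tag{12}$$
*In particular,*
$$W\ge4a^{1-k}. \tag{13}$$

*Proof.* For $j<m$, define $i(j)$ by $b_{i(j)}\ge\beta_j>b_{i(j)+1}$, and let $i(m)=n$. Set $t_j=i(j)-i(j-1)$ and
$$p_j=A(b_{i(j)},\beta_j)\quad(0\le j\le m),\qquad q_j=A(\beta_j,b_{i(j)+1})\quad(0\le j<m).$$
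Then $p_0=p_m=1$, and (7) gives $p_j+q_j\le1+a$. We claim that
$$A_j\le q_{j-1}\,a^{t_j-1}p_j .$$
For $t_j\ge1$ this is submultiplicativity. For $t_j=0$ it is (6), applied to $b_{i(j)}\ge\beta_{j-1}\ge\beta_j\ge b_{i(j)+1}$. Taking $x_j=p_j/(1+a)$ gives (12). The arithmetic–geometric mean inequality and the bound $x(1-x)\le1/4$ then give (13). ∎

The bound (13) alone yields an efficiency constant of $0.56$ at $a=0.234$. To reach the sharp constant, we treat short and long steps separately.

**Lemma 3.** *Let $0<v<w$ and $\sigma\in\{0,1\}$. Put*
$$\chi(y)=y\Big(1+\log\frac4y\Big),\qquad\delta=v\log\frac{2v}{v+w}+w\log\frac{2w}{v+w},$$
*and define $c$ and $\lambda$ by*
$$c=\chi(v)-2\sigma\delta,\qquad c+\lambda=\chi(w)+wL-2(1-\sigma)\delta .$$
*If $vL\le\lambda\le wL$, then $W\ge c+\lambda(k-1)$.*

*Proof.* Call step $j$ *short* if $t_j\le1$, and *long* otherwise. Let $w_j=v$ for short steps and $w_j=w$ for long steps, with $w_{m+1}=w_1$. Apply $z\ge w_j(1+\log(z/w_j))$ to the $j$th term of (12). Since $x_0=x_m$,
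$$mW\ge\sum_{j=1}^m\big[\chi(w_j)+w_j(t_j-1)L\big]-\sum_{j=1}^m\big[w_j\log(2x_j)+w_{j+1}\log(2(1-x_j))\big].$$
The maximum over $x_j$ of a term in the second sum is $0$ if $w_j=w_{j+1}$, and $\delta\ge0$ otherwise. The number of indices with $w_j\ne w_{j+1}$ is at most twice the number of short steps, and also at most twice the number of long steps. We may therefore cover the second sum by charging $2\delta$ to each short step if $\sigma=1$, or to each long step if $\sigma=0$.

After this charge, a short step contributes $c+vL(t_j-1)$ and a long step contributes $c+\lambda+wL(t_j-2)$. Since $vL\le\lambda\le wL$, each contribution is at least $c+\lambda(t_j-1)$. Summing over $j$ proves the lemma. ∎

If $L$ increases by $\Delta$ while $v,w,\sigma$ stay fixed, then $c$ is unchanged and $\lambda$ increases by $w\Delta$. So the condition $vL\le\lambda\le wL$ persists, and the lower bound changes by $w(k-1)\Delta$.

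*Proof of Theorem 1(a).* By (5), it suffices to show that $T_\kappa(\mathcal B)\ge n^2(1/a-\kappa)r$. Since $T_\kappa=m^2\big(W/(1+a)^2-\kappa\big)$, this is equivalent to $W\ge P(k)$, where in the three cases $P$ is
$$P_{\rm I}(k)=\tfrac29\varphi^6k^2,\qquad P_{\rm II}(k)=4k^2,\qquad P_{\rm III}(k)=4k^2-(1+a)^2(k^2-1).$$
All three are convex. Also $P_{\rm I}\le P_{\rm II}$, because $\frac29\varphi^6\doteq3.987616$.

For intermediate $k$ we use the nine instances of Lemma 3 in Table 1. Rows 1–5 are evaluated at $a_0$, where $L=L_0\doteq1.443635$. Rows 6–9 are evaluated at $a_1$, where $L=L_1\doteq0.934023$. Every row satisfies $vL\le\lambda\le wL$. The last column gives $c+\lambda(k-1)-P(k)$ at the two ends of the stated range, rounded down. By convexity, each line lies above its parabola throughout its range.

| Row | Range of $k$ | $v$ | $w$ | $\sigma$ | $\delta$ | $c$ | $\lambda$ | $P$ | Gaps |
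|---|---|---|---|---|---|---|---|---|---|
| 1 | [1, 1.15] | 4 | 9 | 0 | 0.9868 | 4 | 8.7208 | II | 0, 0.018 |
| 2 | [1.15, 1.3] | 5 | 10 | 0 | 0.8495 | 3.8843 | 9.6902 | II | 0.047, 0.031 |
| 3 | [1.3, 1.45] | 6 | 10.5 | 0 | 0.6215 | 3.5672 | 10.7147 | I | 0.042, 0.004 |
| 4 | [1.45, 1.5] | $\varphi^4$ | $\varphi^5$ | 0 | 0.5048 | 3.1628 | 11.6187 | I | 0.007, 0 |
| 5 | [1.5, 1.9] | $\varphi^4$ | $\varphi^5$ | 1 | 0.5048 | 2.1533 | 13.6377 | I | 0, 0.031 |
| 6 | [1, 1.3] | 4 | 6.5 | 0 | 0.3005 | 4 | 4.8144 | III | 0, 0.023 |
| 7 | [1.3, 1.5] | 5.5 | 7.5 | 0 | 0.1545 | 3.7485 | 5.7332 | III | 0.047, 0.040 |
| 8 | [1.5, 1.75] | 6 | 8.5 | 1 | 0.2166 | 3.1340 | 6.8981 | III | 0.008, 0.059 |
| 9 | [1.75, 2] | 6.5 | $4/a_1$ | 1 | 0.4091 | 2.5260 | 7.6529 | III | 0.017, 0 |

Table 1: Lower bounds $W\ge c+\lambda(k-1)$ from Lemma 3.

The zero gaps are exact. In rows 1 and 6, $c=\chi(4)=4=P(1)$. In rows 4 and 5, we have $v+w=\varphi^6$ and $L_0=3\log\varphi$, and the logarithms cancel to give
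$$2c+\lambda=\chi(v)+\chi(w)+wL_0-2\delta=\varphi^6=2P_{\rm I}(3/2).$$
In row 9, $c+\lambda=4/a_1$, and
$$\frac4a-P_{\rm III}(2)=\frac{(1-a)(4-9a-3a^2)}a \tag{14}$$
vanishes at $a=a_1$.

*Cases I and II.* Here $L_0\le L\le2$. If $k\le1$, then $L(1-k)\le2\log(1/k)$, so (13) gives $W\ge4k^2$. The same conclusion holds for $k\ge1.9$, since $a^{1-k}/k^2$ is increasing there and $e^{0.9L_0}>3.66>1.9^2$. Rows 1 and 2 give $W\ge4k^2$ on $[1,1.3]$ for all $L\ge L_0$. Rows 3–5 now complete case I.

In case II we have $L-L_0>0.008$, so the bounds in rows 3–5 rise by at least $0.08(k-1)$. On $[1.3,1.9]$ this exceeds $0.0124k^2\ge P_{\rm II}(k)-P_{\rm I}(k)$, which completes case II.

*Case III.* If $k\le0.56$, then $k\le(1+a)^2/(3+a)$, and (11) gives directly
$$T_1\ge n^2(1-a)/k\ge n^2(1/a-1)r .$$
Next let $G(k)=4a^{1-k}-P_{\rm III}(k)$. On $[0.56,1]$ we have $G''\le3.75-4.11<0$. Also $G(0.56)\ge2.61-2.59>0$ and $G(1)=0$, so $G\ge0$ on this interval. On $[2,\infty)$ we have $G''\ge8.8-4.2>0$. Also $G'(2)\ge9.5-8.4>0$, and $G(2)\ge0$ by (14), so again $G\ge0$. In both ranges (13) suffices.

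On $[1,2]$, rows 6–9 prove the claim for $a=a_1$. Lowering $a_1$ to $a$ raises these bounds by at least
$$6.5(k-1)\log(a_1/a)\ge16(k-1)(a_1-a).$$
It raises $P_{\rm III}$ by only $(k^2-1)(2+a+a_1)(a_1-a)\le9(k-1)(a_1-a)$. ∎

### 2.4. A Worst-Case Example.

We now construct piecewise constant densities on the real line whose energy levels become populated one at a time as the temperature rises.

Fix $\alpha\in(0,1)$, a positive integer $N$, and any $\bar\beta\in[0,1)$. Put $\mu_0=1$ and $E_0=0$. For $1\le l\le N$, put $\mu_l=(1-\alpha)\alpha^{-l}$ and $E_l=M^l$, where $M$ is large. Let $\mathcal X$ be a union of disjoint intervals of lengths $\mu_le^{\bar\beta E_l}$, with Lebesgue measure, and let $V=E_l$ on the $l$th interval. Under $\pi_\beta$, level $l$ has probability proportional to $\mu_le^{-(\beta-\bar\beta)E_l}$.

Define distributions on the levels by
$$\nu_0=\delta_0,\qquad\nu_l=\alpha\nu_{l-1}+(1-\alpha)\delta_l,\qquad\nu_{l,p}=p\,\nu_{l-1}+(1-p)\delta_l .$$
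Note that $\mu_0+\dots+\mu_l=\alpha^{-l}$. Hence, as $M\to\infty$, the law of the level converges to

- $\nu_0$ at $\beta=1$, and $\nu_N$ at $\beta=\bar\beta$;
- $\nu_l$ at $\beta=\bar\beta+M^{-l-1/2}$, for $1\le l<N$;
- $\nu_{l,p}$ at $\beta=\bar\beta+zM^{-l}$, for $1\le l\le N$ and $z>0$, where $p=\alpha/(\alpha+(1-\alpha)e^{-z})$.

Every $p\in(\alpha,1)$ occurs in this way.

By (9), the acceptance rates converge too. Between $\nu_{l-1}$ and $\nu_l$ the limit is $\alpha$. Between $\nu_{l,p}$ and $\nu_l$ it is
$$p\alpha+2(1-p)\alpha+(1-p)(1-\alpha)=1+\alpha-p .$$
For $t\ge1$, the restriction of $\nu_{l+t,p'}$ to levels $0,\dots,l$ is $p'\alpha^{t-1}\nu_l$. So the limiting acceptance rate between $\nu_{l,p}$ and $\nu_{l+t,p'}$ is
$$(1+\alpha-p)\,\alpha^{t-1}p'. \tag{15}$$
This is exactly the bound used in the proof of Lemma 2.

*Proof of Theorem 1(b) and (c).* Let $a\in(0,1)$ be arbitrary, and take $\alpha<a$. For large $M$, the temperatures corresponding to $\nu_0,\dots,\nu_N$ cut $[\bar\beta,1]$ into $N$ intervals, each with acceptance rate below $a$. By monotonicity and induction, $b_l$ exists and lies above the inverse temperature corresponding to $\nu_l$, for $1\le l\le N$. Thus $n\ge N$ and $T_\kappa(\mathcal B_a)\ge N^2(1/a-\kappa)$.

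We compare $\mathcal B_a$ with three ladders made of points $\nu_{l,p}$ and the two endpoints. Each time we let $M\to\infty$, then $N\to\infty$, and finally $\alpha\uparrow a$. The first and last steps have limiting acceptance rates bounded below independently of $N$, so they do not affect the result.

First use every level $l$, with $p=(1+\alpha)/2$. There are $N+O(1)$ steps, and (15) equals $(1+\alpha)^2/4$. This gives
$$\rho_0(a)\le\frac{4a}{(1+a)^2},\qquad\rho_1(a)\le\frac{a(3+a)}{(1+a)^2}. \tag{16}$$

Next use every second level, with the same $p$. There are $N/2+O(1)$ steps, and (15) equals $\alpha(1+\alpha)^2/4$. This gives
$$\rho_1(a)\le\frac{a^2+3a+4}{4(1+a)^2}. \tag{17}$$

Finally, advance alternately by two levels and by one. With $y=\alpha^{1/3}$, end each step of two levels at $p=(1+\alpha)/(1+y)$, and each step of one level at $p=(1+\alpha)y/(1+y)$. These values lie in $(\alpha,1)$ and sum to $1+\alpha$. By (15), the reciprocal acceptance rates of two consecutive steps sum to
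$$\frac{(1+y)^2}{(1+\alpha)^2}\big(y^{-3}+y^{-2}\big)=\frac{(1+y)^3}{\alpha(1+\alpha)^2}.$$
There are $N/3+O(1)$ such pairs, so
$$\rho_0(a)\le\frac{2(1+a^{1/3})^3}{9(1+a)^2}. \tag{18}$$

As a function of $y=a^{1/3}$, the right side of (18) is $2(1+y)/\big(9(1-y+y^2)^2\big)$. Its derivative has the sign of $1-y-y^2$. Its unique maximum is therefore at $y=1/\varphi$, that is at $a=a_0$, and equals $\varphi^5/18$. Together with (16) and part (a), this proves (b), and also (c) for $\kappa=0$.

For $\kappa=1$, the bound in (16) is strictly increasing on $(0,1)$, and the bound in (17) is strictly decreasing. They agree when $3a^2+9a-4=0$, that is at $a_1$. By (b) their common value is $\rho_1(a_1)$, which proves (c). ∎

### 2.5. Relation to Previous Literature.

Optimal swap rates first appeared in the physics literature, under assumptions of constant heat capacity or Gaussian energy. Kone and Kofke [9] obtained about 23%, building on [8, 14]. Predescu, Predescu and Ciobanu [15] obtained 38.74% for high-dimensional oscillators, and Lingenheil et al. [10] compared exchange schemes.

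For i.i.d. products, the theorem of [1] was followed by a diffusion limit for simulated tempering [16] and by a derivation of 0.387 for non-reversible tempering [17]. Tawn and Roberts treated a transformed swap move [20], and weight-preserving tempering of targets which are products within each region [21]. Li et al. [11] gave simulation evidence for the 0.234 rule beyond products.

The closest work without a product assumption is that of Syed et al. [19]. Their formula (4) holds for every ladder. Their argument for equal acceptance rates, however, uses a fine-mesh approximation in which rejection rates add, and this does not control ladders that reject most swaps. Lemma 1 provides exact inequalities at every spacing. Its proof uses standard tools of total positivity [6]. We do not know of an earlier worst-case comparison of the kind in Theorem 1.

Spectral gap bounds for the full chain, such as those of Woodard, Schmidler and Huber [22] and Rudzis [18], address a different question, since they involve the within-temperature dynamics.

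## 3. Exact Optimality without Product Form

We next give a condition under which the classical rates lose nothing asymptotically. Consider a sequence of targets indexed by $d$, each with non-constant energy, and put
$$I_d(\beta)=\operatorname{Var}_{\pi_\beta}(V)=(\log Z)''(\beta),\qquad s(\beta)=\int_\beta^1\sqrt{I_d(\gamma)}\,d\gamma,\qquad S_d=s(\bar\beta).$$
The coordinate $s$ is the thermodynamic length (see, for example, [2]). We assume that $S_d<\infty$, and use $s$ to identify temperatures with points of $[0,S_d]$. Call an interval *$\eta$-flat* if $\sup I_d\le(1+\eta)\inf I_d$ on its interior. Our condition is the following.

**(H)** $S_d\to\infty$, and for all $U,\eta>0$, the set of $s\in[0,S_d-U]$ for which $[s,s+U]$ is not $\eta$-flat has measure $o(S_d)$.

No restriction is placed on the target within the exceptional set.

### 3.1. Main Result.

Let $\Phi$ be the standard normal distribution function, and put
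$$e_\kappa(a)=\frac{2a}{1-\kappa a}\big(\Phi^{-1}(a/2)\big)^2,\qquad Q_\kappa=\max_{0<a<1}e_\kappa(a).$$
The maximum is attained at $\hat a_0\doteq0.234$ for $\kappa=0$, and at $\hat a_1\doteq0.387$ for $\kappa=1$ [1, 17].

**Theorem 2.** *Assume (H). For $\kappa\in\{0,1\}$ and each $a\in(0,1)$, as $d\to\infty$,*
$$\frac{S_d^2}{T_\kappa(\mathcal B_a)}\to e_\kappa(a),\qquad\frac{S_d^2}{T_\kappa^*}\to Q_\kappa . \tag{19}$$
*In particular $R_\kappa(\hat a_\kappa)\to1$, so the $\hat a_\kappa$-ladder is asymptotically optimal among all ladders.*

For $\kappa=0$, the first limit is the efficiency curve in equation (8) of [1], with $S_d^2$ in place of $dI(\beta)$. The proof begins with a uniform version of the usual Gaussian approximation. Write $F(u)=2\Phi(-u/\sqrt2)$.

**Lemma 4.** *Let $[\gamma,\beta]$ have thermodynamic length $u$.*

*(i) We have $1-A(\beta,\gamma)\le u$.*

*(ii) For all $U,\epsilon>0$ there is $\eta>0$, independent of the target, such that $|A(\beta,\gamma)-F(u)|\le\epsilon$ whenever $u\le U$ and the interval is $\eta$-flat.*

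*Proof.* By (9), $A(\beta,\gamma)$ is the $\pi_\gamma$-mean of a function with values in $[0,2]$ which does not depend on $\gamma$. Its derivative in $\gamma$ is minus the covariance of that function with $V$, so it is at most $\sqrt{I_d(\gamma)}$ in modulus. This proves (i).

For (ii), it suffices to show that $A\to F(u)$ along any sequence of targets and intervals for which $\eta\to0$ and the lengths converge to $u$. Let $\theta=(\beta+\gamma)/2$ and $\Delta=\beta-\gamma$. Put $B=\Delta(V(X)-V(Y))$, where now $X$ and $Y$ are independent with law $\pi_\theta$. A change of measure in (2) gives
$$A(\beta,\gamma)=\mathbb Ee^{-|B|/2}\big/\,\mathbb Ee^{B/2}.$$
For $|z|\le1/2$,
$$\log\mathbb Ee^{zB}=\log Z(\theta-z\Delta)+\log Z(\theta+z\Delta)-2\log Z(\theta).$$
This function and its derivative vanish at zero. By flatness, its second derivative tends uniformly to $2u^2$, so the function tends to $u^2z^2$. Convergence of moment generating functions near zero implies weak convergence [3], so $B\Rightarrow N(0,2u^2)$. Hence $\mathbb Ee^{-|B|/2}\to e^{u^2/4}F(u)$, while $\mathbb Ee^{B/2}\to e^{u^2/4}$. ∎

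*Proof of Theorem 2.* Given $U$ and $\epsilon$, call $s\in[0,S_d-U]$ *good* if every subinterval of $[s,s+U]$ has acceptance rate within $\epsilon$ of $F$ of its length. The good set is closed. By (H) and Lemma 4(ii), it has measure $S_d-o(S_d)$.

Suppose the good points in a step of some ladder have measure $g$. Considering the interval of length $g\wedge U$ which starts at the first of them shows that the step has acceptance rate
$$A\le F(g\wedge U)+\epsilon. \tag{20}$$

We first count the steps of $\mathcal B_a$. Let $u_a=F^{-1}(a)$ and $U>u_a+1$. Take $\epsilon$ small enough that $F(U)<a-\epsilon$ and $a+\epsilon<1$. By (20), each step has $g\le F^{-1}(a-\epsilon)$. Therefore
$$(n+1)\,F^{-1}(a-\epsilon)\ge S_d-o(S_d).$$
For the reverse bound, put $s_i=s(b_i)$. By Lemma 4(i), the intervals $(s_i-(1-a),s_i]$, $1\le i<n$, are disjoint subsets of $[0,S_d]$. So all but $o(S_d)$ of them contain a good point. For each such $i$, the step starting at $s_i$ has length at least $F^{-1}(a+\epsilon)$. Therefore
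$$(n-o(S_d))\,F^{-1}(a+\epsilon)\le S_d .$$
Letting $\epsilon\downarrow0$ gives $n\sim S_d/u_a$. Since $u_a^2=2(\Phi^{-1}(a/2))^2$, the first limit in (19) follows from (5).

It remains to prove that $T_\kappa\ge(1-o(1))S_d^2/Q_\kappa$, uniformly over ladders. Apply (11) and the step count with $a=1/2$. They give a constant $C$ such that, for large $d$, every ladder with $m>CS_d$ has $T_\kappa\ge S_d^2/Q_\kappa$. So we may assume that $m\le CS_d$.

Fix $\zeta>0$. Since $F$ has Gaussian decay, we can choose $U$ so large that
$$(2F(U))^{-l}\ge1+(l+1)^2U^2/Q_\kappa\qquad\text{for all integers }l\ge1. \tag{21}$$
Then take $\epsilon\le\min\{F(U),\zeta F(U)^2\}$. Let $g_j$ be the measure of the good points in step $j$. We claim that
$$1/A_j-\kappa\ge g_j^2/Q_\kappa-\zeta. \tag{22}$$

If $g_j\le U$, then (20) gives $1/A_j\ge1/F(g_j)-\zeta$. The definition of $Q_\kappa$ gives $1/F(g_j)-\kappa\ge g_j^2/Q_\kappa$, and (22) follows.

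If $g_j>U$, put $l=\lfloor g_j/U\rfloor$. By repeatedly taking the first good point not yet passed, we find $l$ non-overlapping intervals of length $U$ inside the step, each starting at a good point. Submultiplicativity gives $A_j\le(2F(U))^l$, and (21) then gives (22).

Summing (22) and using the Cauchy–Schwarz inequality,
$$T_\kappa\ge\frac{(\sum_jg_j)^2}{Q_\kappa}-\zeta m^2\ge\Big(\frac{1-o(1)}{Q_\kappa}-\zeta C^2\Big)S_d^2 .$$
Since $\zeta$ is arbitrary, the proof is complete. ∎

### 3.2. Examples.

The following criterion is often easier to check than (H).

**Corollary 1.** *Fix $\bar\beta$, and suppose that $\int_{\bar\beta}^1I_d=O(d)$. Suppose also that $I_d/d\to J$ locally uniformly on an open subset of $(\bar\beta,1)$ of full Lebesgue measure, with $J\not\equiv0$. Then (H) and (19) hold, with $S_d\sim\sqrt d\int_{\bar\beta}^1\sqrt J$.*

*Proof.* By Cauchy–Schwarz, a set of inverse temperatures of Lebesgue measure $\epsilon$ has thermodynamic length $O(\sqrt{\epsilon d})$. Exhausting the open set by compact sets therefore gives $S_d/\sqrt d\to\int\sqrt J\in(0,\infty)$.

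The function $J$ is continuous on the open set. Choose finitely many compact intervals there, on which $J>0$, carrying all but a fraction $\epsilon$ of $\int\sqrt J$. Within them, a window of thermodynamic length $U$ has width $O(d^{-1/2})$ in $\beta$, so it is $\eta$-flat for large $d$. The starting points of all other windows have measure at most $(\epsilon+o(1))S_d$. ∎

The integral $\int I_d$ is the difference between the mean energies at the two ends of the range. So the first hypothesis holds whenever $\sup|V|=O(d)$.

*Product targets.* Take the density $\prod_{i\le d}f(x_i)$, with $\log f$ non-constant and integrable at both end temperatures. Then $I_d=dI$, with $I$ as in [1], and the corollary applies. Lemma 4(ii) with spacing $\ell/\sqrt d$ also recovers the limit $2\Phi(-\ell\sqrt{I(\beta)/2})$ on which Theorem 1 of [1] rests.

*Mixtures.* Take a finite mixture $\sum_r\omega_r\prod_{i\le d}f_r(x_i)$ with fixed positive weights. Suppose that the $f_r$ have disjoint supports, on which the $\log f_r$ are bounded and non-constant. Then $Z(\beta)=\sum_r\omega_r^\beta z_r(\beta)^d$, where each $z_r(\beta)=\int f_r^\beta$, integrated over the support, is entire.

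Outside a finite subset of $[\bar\beta,1]$, any two $z_r$ which are not identical take different values. On a complex neighbourhood of such a point, $d^{-1}\log Z$ converges uniformly to the dominant $\log z_r$. Cauchy's formula gives convergence of the second derivatives, so the corollary applies. This includes mixtures with first-order transitions, where the dominant component changes.

*The Ising model.* Take the zero-field ferromagnet on the $N\times N$ torus, with $d=N^2$, and let $K$ be $\beta$ times the coupling constant. Kaufman's formula [7], in the form given in [4], is
$$Z=\tfrac12(2\sinh2K)^{N^2/2}\sum_{j\in\{0,1\}}\Big[\prod_{l=0}^{N-1}2\cosh\tfrac{N\xi_{2l+j}}2+\prod_{l=0}^{N-1}2\sinh\tfrac{N\xi_{2l+j}}2\Big].$$
Here $\xi_l=\xi(\pi l/N)$, where $\xi\ge0$ solves $\cosh\xi(\omega)=\cosh2K\coth2K-\cos\omega$. The exception is that $\xi_0$ takes the opposite sign above the critical temperature.

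If $K>0$ is not critical, then $\cosh2K\coth2K>2$. Uniformly on a complex neighbourhood of $K$, the function $\xi$ is then periodic and analytic in a strip, with real part bounded below by a positive constant. Its Riemann sums converge exponentially fast. The sum over $j$ is consequently $(2+o(1))$ or $(4+o(1))$ times $\exp\big(\frac{N^2}{4\pi}\int_0^{2\pi}\xi\big)$.

Cauchy's formula shows that $I_d/d$ converges locally uniformly, away from the critical point, to the second derivative of Onsager's limit, which is not identically zero. So the $\hat a_0$-ladder is asymptotically optimal even when it crosses the critical temperature. The simulations in [1] use a $50\times50$ lattice with free boundary, to which Theorem 1 applies directly.

## 4. Discussion and Future Work

The 0.234 rule is asymptotically optimal for the ESJD of the ladder under (H). Without (H), its worst-case efficiency on long ladders is within a quarter of one percent of the best that any constant acceptance rate can guarantee.

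### 4.1. Scope of the Criteria.

The time (4) is per replica, so it is the appropriate measure when computational cost is proportional to the number of chains. With unlimited parallel processors, non-reversible tempering benefits from finer ladders [19]. Also, a small value of $T_\kappa$ does not imply that the full chain mixes quickly, since the acceptance rates depend only on the law of the energy.

### 4.2. Other Tuning Rules.

Theorem 1(c) compares rules with a constant acceptance rate. We have not determined whether a prescribed non-constant sequence of rates has a better worst case, nor computed $\rho_\kappa(a)$ for every $a$. Lemma 1 uses both the exponential form (1) and the swap formula (2), so other tempering paths and simulated tempering would need separate arguments.

## References

[1] Y.F. Atchadé, G.O. Roberts, and J.S. Rosenthal (2011), Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. Stat. Comput. **21**, 555–568.

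[2] G.E. Crooks (2007), Measuring thermodynamic length. Phys. Rev. Lett. **99**, 100602.

[3] J.H. Curtiss (1942), A note on the theory of moment generating functions. Ann. Math. Stat. **13**, 430–433.

[4] A.E. Ferdinand and M.E. Fisher (1969), Bounded and inhomogeneous Ising models. I. Specific-heat anomaly of a finite lattice. Phys. Rev. **185**, 832–846.

[5] C.J. Geyer (1991), Markov chain Monte Carlo maximum likelihood. In Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface, 156–163.

[6] S. Karlin (1968), *Total Positivity*, Vol. I. Stanford University Press.

[7] B. Kaufman (1949), Crystal statistics. II. Partition function evaluated by spinor analysis. Phys. Rev. **76**, 1232–1243.

[8] D.A. Kofke (2002), On the acceptance probability of replica-exchange Monte Carlo trials. J. Chem. Phys. **117**, 6911. Erratum: **120**, 10852.

[9] A. Kone and D.A. Kofke (2005), Selection of temperature intervals for parallel-tempering simulations. J. Chem. Phys. **122**, 206101.

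[10] M. Lingenheil, R. Denschlag, G. Mathias, and P. Tavan (2009), Efficiency of exchange schemes in replica exchange. Chem. Phys. Lett. **478**, 80–84.

[11] A. Li, L. Wang, T. Dou, and J.S. Rosenthal (2024), Exploring the generalizability of the optimal 0.234 acceptance rate in random-walk Metropolis and parallel tempering algorithms. arXiv:2408.06894.

[12] W. Nadler and U.H.E. Hansmann (2007), Dynamics and optimal number of replicas in parallel tempering simulations. Phys. Rev. E **76**, 065701.

[13] T. Okabe, M. Kawata, Y. Okamoto, and M. Mikami (2001), Replica-exchange Monte Carlo method for the isobaric-isothermal ensemble. Chem. Phys. Lett. **335**, 435–439.

[14] C. Predescu, M. Predescu, and C.V. Ciobanu (2004), The incomplete beta function law for parallel tempering sampling of classical canonical systems. J. Chem. Phys. **120**, 4119.

[15] C. Predescu, M. Predescu, and C.V. Ciobanu (2005), On the efficiency of exchange in parallel tempering Monte Carlo simulations. J. Phys. Chem. B **109**, 4189–4196.

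[16] G.O. Roberts and J.S. Rosenthal (2014), Minimising MCMC variance via diffusion limits, with an application to simulated tempering. Ann. Appl. Prob. **24**, 131–149.

[17] G.O. Roberts and J.S. Rosenthal (2025), Quantifying the speed-up from non-reversibility in MCMC tempering algorithms. arXiv:2501.16506.

[18] P. Rudzis (2026), Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

[19] S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet (2022), Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. J. Roy. Stat. Soc. B **84**, 321–350. Theorem numbering follows arXiv:1905.02939.

[20] N.G. Tawn and G.O. Roberts (2018), Accelerating parallel tempering: Quantile Tempering Algorithm (QuanTA). arXiv:1808.10415.

[21] N.G. Tawn and G.O. Roberts (2018), Optimal temperature spacing for regionally weight-preserving tempering. arXiv:1810.05845.

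[22] D.B. Woodard, S.C. Schmidler, and M. Huber (2009), Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. Ann. Appl. Prob. **19**, 617–640.
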